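\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\loc}{_{\mathrm{loc}}}
\newcommand{\rr}{\mathsf r}
\newcommand{\pref}{p^{\mathrm{ref}}}

\title{Convergence and Adjoint Tolerances for the Artificial-Density\\
Full-Potential Scheme across a Curved, Nearly Normal Shock}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves that a conservative artificial-density scheme of Holst--Ballhaus type converges to a two-dimensional transonic flow with a curved shock. The setting is a straight channel with a Cartesian mesh of small size $h$, a uniform supersonic inflow slower than $\sqrt3$ times the critical speed, a switching constant in an explicit interval, and an exit potential close to a constant. The required closeness depends on a chosen exponent $\beta<1$, but not on $h$. The shock need not be weak, and the switch is not smoothed. In a fixed neighborhood of the one-dimensional discrete shock profiles, the difference equations have exactly one solution. Every state in that neighborhood whose residual is at most a small multiple of $h^4$ gives the potential and the shock position with error $O(h^\beta)$. All generalized Jacobians at these states are nonsingular, and an adjoint residual of size $\tau$ changes the gradient with respect to the exit data by at most $C\tau$, uniformly in $h$. For wall pressure matching, the objective converges at the same rate, and suitably wide difference quotients converge to the true gradient. A normal-shock example shows that the exact discrete gradient can nevertheless have the wrong sign on every fine mesh.
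\end{abstract}

\section{Introduction}

Transonic design optimization usually rests on a flow solver that captures shocks. The design fixes the boundary data, a conservative difference scheme returns a flow in which each shock occupies a few cells, and the transpose of the linearized scheme returns a gradient. For the full-potential equation, a standard solver is the artificial-density scheme of Holst and Ballhaus \cite{HB}.

Macedo and Bueno \cite{MB} use this scheme for pressure matching and ask how accurately the state and adjoint equations have to be solved. Their error bounds concern residuals that are affine in the state, with an invertible matrix, and their constants contain the norm of its inverse. In transonic flow the actual residual is nonlinear, nondifferentiable, and of mixed type, so three questions come first. Do the difference equations have a solution? Does a state with a small residual approximate the flow? Is the adjoint system solvable, with error constants that survive mesh refinement?

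No answer appears to be known for a two-dimensional flow with a curved shock. Osher, Hafez, and Whitlow \cite{OHW} proved an entropy inequality and constructed sharp discrete shocks for a related scheme. The convergence results of \cite{Berger,BF} concern finite element formulations based on minimization and an entropy condition, and rest on a priori assumptions about the exact solution. Giles and Ulbrich \cite{GU} proved convergence of discrete adjoints for a scalar law in one space dimension, with a number of cells across the shock that tends to infinity. For the differential equation itself, Chen and Feldman \cite{CF1,CF2} constructed transonic shocks near a normal shock.

The present work answers the three questions near a normal shock. The flow enters a straight channel with uniform supersonic speed, the mesh is Cartesian, and the design variable is the exit potential, a small perturbation of a constant. The inflow speed and the switching constant lie in explicit ranges that include shocks of finite strength. The perturbation stays fixed as the mesh size $h$ tends to zero, so a curved shock crosses an unbounded number of mesh lines. Within a mesh-independent class of states, the scheme has a unique solution (Theorem~\ref{thm:exist}). Its error is $O(h^\beta)$, for any $\beta<1$ fixed beforehand, and this bound persists under an explicit residual tolerance (Theorem~\ref{thm:conv}). The effect of an adjoint residual on the gradient is bounded uniformly in $h$ (Corollary~\ref{cor:adj}).

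The proof needs neither oblique discrete shock profiles nor a differentiable flux. On scales larger than a cell, the discrete flow is compared with the exact flow after a partial hodograph transformation, a device used for the differential equation in \cite{CF2}. On the scale of a cell, a blow-up argument leads to a linear lattice problem, which is controlled by a sign property valid for every branch of the switch. This separation of scales is inspired by the compactness method of Avellaneda and Lin \cite{AL}.

Section~\ref{sec:model} describes the flow and the scheme, and Section~\ref{sec:aux} collects bounds on each side of the shock. Section~\ref{sec:error} proves convergence for inexact states. Section~\ref{sec:adj} treats the linearized scheme, existence, uniqueness, and the adjoint tolerance. Section~\ref{sec:pm} applies the results to pressure matching, and Section~\ref{sec:concl} records what remains open.

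\section{Channel flow model and artificial-density discretization}
\label{sec:model}

\subsection{The exact transonic shock}

Let $\gamma>1$ and scale speeds by the critical speed. The density and the mass flux are
\[
\rho(q)=\Big(1-\frac{\gamma-1}{\gamma+1}q^2\Big)^{1/(\gamma-1)},\qquad m(q)=q\rho(q).
\]
Then $m'=\rho(1-M^2)$, where $M$ is the Mach number, and $m''$ has the sign of $q^2-3$. Fix $q_-\in(1,\sqrt3)$ below the vacuum speed, and define $q_+\in(0,1)$ by $m(q_+)=m(q_-)=:m_0$. Put $\kappa=q_--q_+$, $\rho_\pm=\rho(q_\pm)$, and $B_+=m'(q_+)>0$.

The flow occupies $[0,1]\times\TT$, with $\TT=\RR/\ZZ$. Flows that are even in $y$ describe a channel with walls at $y=0$ and $y=1/2$. The potential is a continuous weak solution of
\begin{equation}\label{eq:pde}
\nabla\cdot\big(\rho(|\nabla\phi|)\nabla\phi\big)=0,\qquad
\phi=q_-x\ \text{ for }x\le S(y),\qquad \phi(1,y)=q_--g(y),
\end{equation}
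which is subsonic behind the unknown shock $x=S(y)$. For $S_0\in[1/3,2/3]$, the constant $g_0=\kappa(1-S_0)$ produces the normal shock $S\equiv S_0$.

Set $w=q_-x-\phi$ and $\mathcal F(\nabla w)=\rho\nabla\phi-(m_0,0)$. Conservation of mass, including the jump condition, means that $(\psi_y,-\psi_x)=\mathcal F(\nabla w)$ behind the shock for a function $\psi$ that vanishes on the shock. Define $X$ and $\Psi$ on $[0,1]\times\TT$ by
\[
w(X(t,y),y)=tg(y),\qquad \Psi(t,y)=\psi(X(t,y),y).
\]
Then $\nabla w=(g/X_t,\;tg'-gX_y/X_t)$, $S=X(0,\cdot)$, and \eqref{eq:pde} becomes
\begin{equation}\label{eq:hod}
\Psi_y=\mathcal F_1-\mathcal F_2X_y,\qquad \Psi_t=-\mathcal F_2X_t,\qquad
\Psi(0,\cdot)=0,\qquad X(1,\cdot)=1.
\end{equation}
The normal shock is $X^0=S_0+(1-S_0)t$, $\Psi=0$. For variations $(Z,Y)$ of $(X,\Psi)$, the linearization there is
\begin{equation}\label{eq:CR}
Y_y=a_1Z_t,\qquad Y_t=-a_2Z_y,\qquad
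a_1=\frac{\kappa B_+}{1-S_0},\quad a_2=\kappa\rho_+(1-S_0).
\end{equation}

\begin{lemma}[Exact flow]\label{lem:exact}
If $\|g-g_0\|_{C^4}\le\epsilon$ and $\epsilon$ is small, then \eqref{eq:hod} has a locally unique solution $(X^*,\Psi^*)$, which depends smoothly on $g$ and satisfies $\|X^*-X^0\|_{C^{3,1/2}}\le C\epsilon$.
\end{lemma}
\begin{proof}
Eliminating $\Psi$ leaves a second-order equation for $X$, with $\mathcal F_1-\mathcal F_2X_y=0$ at $t=0$ and $X=1$ at $t=1$. Its linearization is $a_1Z_{tt}+a_2Z_{yy}$, with a Neumann condition at $t=0$ and a Dirichlet condition at $t=1$. Schauder theory and the implicit function theorem give $X^*$, and integration in $t$ gives $\Psi^*$.
\end{proof}

From now on $\phi$ and $S$ denote this solution. The subsonic part of $\phi$ is extended to a function $\phi^+$ on $[0,1]\times\TT$ with $\|\nabla\phi^+-(q_+,0)\|_{C^2}\le C\epsilon$. The shock is curved whenever $g$ is not constant. Indeed, a constant $S$ carries the Cauchy data of a normal shock, and unique continuation then forces $g$ to be constant.

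\subsection{The difference scheme}

Let $h=1/N$, $0\le i\le N$, and $j\in\ZZ/N\ZZ$. The unknown $\varphi_{ij}$ approximates $\phi(ih,jh)/h$, and
\begin{equation}\label{eq:bc}
\varphi_{0j}=0,\qquad h\varphi_{Nj}=q_--g(jh).
\end{equation}
Undivided forward differences are written $D=(D_1,D_2)$, and backward differences $D_1^-,D_2^-$. The velocities are $u=D_1\varphi$ and $v=D_2\varphi$. The edge densities are
\begin{align*}
\rho^x_{ij}&=\rho\big((u_{ij}^2+\bar v_{ij}^2)^{1/2}\big),&
\bar v_{ij}&=\tfrac14(v_{ij}+v_{i+1,j}+v_{i,j-1}+v_{i+1,j-1}),\\
\rho^y_{ij}&=\rho\big((\bar u_{ij}^2+v_{ij}^2)^{1/2}\big),&
\bar u_{ij}&=\tfrac14(u_{ij}+u_{i-1,j}+u_{i,j+1}+u_{i-1,j+1}).
\end{align*}
For an upwind density $\rho_1$ and a local density $\rho_2$, the artificial density is
\[
\tilde\rho(\rho_1,\rho_2)=\rho_2+\nu(\rho_1)(\rho_1-\rho_2),\qquad
\nu(\rho_1)=K\max\{0,\rho(1)-\rho_1\}.
\]
All states below have $u>0$. For $1\le i\le N-1$, the fluxes and the residual are
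\begin{equation}\label{eq:scheme}
F_{ij}=\tilde\rho(\rho^x_{i-1,j},\rho^x_{ij})u_{ij},\qquad
G_{ij}=\tilde\rho(\rho^y_{i,j-\operatorname{sgn}v_{ij}},\rho^y_{ij})v_{ij},\qquad
R(\varphi)=D_1^-F+D_2^-G.
\end{equation}
The second condition at the supersonic inlet is $F_{0j}=m_0$. The quantity consistent with \eqref{eq:pde} is $R/h$.

The residual is locally Lipschitz. A \emph{linearization} at $\varphi$ replaces each flux by a convex combination $\dot F_{ij}$, $\dot G_{ij}$ of the derivatives of its smooth branches that are active at $\varphi$. This covers every element of Clarke's generalized Jacobian and every matrix produced by branchwise automatic differentiation.

\begin{assumption}[Switching constant]\label{ass:K}
The inflow Mach number $M_-$ satisfies $1-M_-^{-2}<\nu(\rho_-)<1$.
\end{assumption}

For example, if $\gamma=1.4$ and $M_-=1.3$, every $K\in[3,6]$ qualifies. Assumption~\ref{ass:K} is in force throughout, and an exponent $\beta\in[1/2,1)$ is fixed. Until Section~\ref{sec:pm}, positive constants $c$ and $C$ depend only on $\gamma,q_-,K,\beta$. The symbol $|a|\loc$ denotes the maximum of $|a|$ over a stencil of fixed size, and $Q_r$ is a lattice square of half-side $r$.

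\subsection{Discrete profiles and admissible states}

When $v=0$, the flux is $F_{ij}=H(u_{i-1,j},u_{ij})$, where $H(a,b)=\tilde\rho(\rho(a),\rho(b))\,b$. Put $A=-\partial_aH$ and $B=\partial_bH$, and let $A_-,B_-$ be their values at $(q_-,q_-)$.

\begin{lemma}[One-dimensional recursion]\label{lem:T}
There is a Lipschitz map $T$ on a neighborhood of $[q_+,q_-]$ with $H(a,T(a))=m_0$. It equals $q_+$ for $a\le1$, is smooth with $T'\ge c$ for $a\ge1$, and satisfies $T(a)<a$ on $(q_+,q_-)$. Moreover, $T(q_-)=q_-$ and $T'(q_-)=A_-/B_->1$. Near the graph of $T$, one has $B\ge c$, $A=0$ for $a<1$, and $A\ge c$ for $a>1$.
\end{lemma}
\begin{proof}
For $a\le1$, $H(a,b)=m(b)$. For $1\le a\le q_-$, the function $H(a,b)=(1-\nu)m(b)+\nu\rho(a)b$ is concave in $b\in[q_+,q_-]$. If $a<q_-$, then $H(a,q_+)\le m_0<m(a)=H(a,a)$. There is therefore one root $T(a)\in[q_+,a)$, and $B>0$ at this root. If $a=q_-$, then $B_-=\rho_-(1-(1-\nu)M_-^2)>0$, so $q_-$ is the only root in $[q_+,q_-]$. The implicit function theorem gives smoothness and $T'=A/B$. On the graph, for $a\ge1$,
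\[
A=-b\rho'(a)\big[K(\rho(b)-\rho(a))+\nu\big]>0,
\]
with a right derivative at $a=1$. Finally, $A_--B_-=-m'(q_-)>0$.
\end{proof}

Define $U(t)=q_+$ for $t\ge0$, $U(t)=q_+-(1-q_+)t$ on $[-1,0]$, and $U(t)=T^{-1}(U(t+1))$ for $t<-1$. Then $U(t+1)=T(U(t))$ for every $t$, so $u_{ij}=U(i-s)$ is a discrete normal shock for every real $s$. Fix $\omega\in(1,A_-/B_-)$. The function $U$ is nonincreasing, $U'\le-c$ almost everywhere on $[-3,0]$, and
\begin{equation}\label{eq:U}
|U(t)-q_-|+|U'(t)|\le C\omega^t\ \ (t\le0),\qquad
\max_{|i-s|\le2}|U(i-s)-U(i-s')|\ge c\min\{1,s'-s\}\ \ (s<s').
\end{equation}

Given a small $\delta_0>0$, call $\varphi$ \emph{admissible} if it satisfies \eqref{eq:bc}, if $|v|\le\delta_0$, and if every row $j$ has a position $s_j\in[N/4,3N/4]$ with $|u_{ij}-U(i-s_j)|\le\delta_0$ for all $i$. The number $\delta_0$ will not depend on $h$.

\begin{assumption}[Data and state tolerance]\label{ass:state}
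For some $0<\epsilon\le\delta_0$, one has $\|g-g_0\|_{C^4}\le\epsilon$, the state $\varphi$ is admissible, and $\max|R(\varphi)/h|\le\epsilon h^4$.
\end{assumption}

For such a state, put
\begin{equation}\label{eq:delta}
f=F-m_0,\qquad W_{ij}=q_-i-\varphi_{ij},\qquad
\delta=\max\{\epsilon,\max|f|,\max|v|\}\le C\delta_0.
\end{equation}
The main task is to improve the last inequality to $\delta\le C\epsilon$.

\section{Auxiliary bounds on each side of the shock}
\label{sec:aux}

In this section and the next, Assumption~\ref{ass:state} holds, and $\delta_0$ and $h$ lie below fixed thresholds. The constants do not change when $\delta_0$ is decreased.

\begin{lemma}[Shock positions]\label{lem:pos}
The positions $s_j$ can be changed by $O(\delta_0)$ so that
\[
|u_{ij}-U(i-s_j)|\le C\delta,\qquad |s_{j+1}-s_j|\le C\delta.
\]
\end{lemma}
\begin{proof}
Fix a row. Since $F_i=H(u_{i-1},u_i)+O(\delta^2)$ and $B\ge c$, one has $u_i=T(u_{i-1})+O(\delta)$. Let $n$ be the first index with $u_n\le1$. Then $u_n\ge q_+-C\delta$, and $u_i=q_++O(\delta)$ for $i>n$. Choose $s\in[n,n+1]$ with $U(n-s)=\max\{u_n,q_+\}$.

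For $i<n$, the errors $e_i=|u_i-U(i-s)|$ satisfy $e_i\le C(e_{i+1}+\delta)$. After a bounded number of backward steps, both sequences are close to $q_-$, and then $e_i\le\omega^{-1}e_{i+1}+C\delta$. Thus $e_i\le C\delta$. The remaining claims follow from \eqref{eq:U} and $|D_2u|=|D_1v|\le2\delta$.
\end{proof}

These positions are used from now on. Define
\[
n_j=\lceil s_j\rceil,\qquad \varpi_{ij}=\omega^{i-s_j},\qquad
d_{ij}=\min\{i-s_j,N-i\},\qquad \zeta^{[k]}_j=\zeta_{n_j+k,j},
\]
where a grid function $\zeta$ is extended by zero outside its domain. For periodic sequences, write $\|a\|_2^2=h\sum_ja_j^2$. Operators that commute with translations in $j$ are identified with their symbols. In particular, $\mu=-D_2^-D_2=4\sin^2(\xi/2)$.

\subsection{The supersonic side}

The derivative of $R$ at the uniform inflow acts on functions with $\zeta_0=0$ by
\[
(\mathcal L\zeta)_i=\Phi_i-\Phi_{i-1}-\rho_-\mu\zeta_i,\qquad
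\Phi_0=0,\quad \Phi_i=B_-D_1\zeta_i-A_-D_1^-\zeta_i\quad(i\ge1).
\]
Its characteristic equation is
\begin{equation}\label{eq:cubic}
(z-1)^2(B_-z-A_-)=\rho_-\mu z^2.
\end{equation}
For $\mu=0$ the roots are $1,1,A_-/B_-$. For $\mu>0$ there is no real root $z\le A_-/B_-$, and $(1-1/z)^2(B_-z-A_-)$ increases beyond that point. Hence there is one simple real root $z_3>A_-/B_-$ and a conjugate pair with $z_1z_2=A_-/(B_-z_3)<1$. Consequently, in a thin complex strip around the real $\xi$-axis, $z_3$ is analytic and
\begin{equation}\label{eq:gap}
|z_1|,|z_2|\le\omega^{1/5},\qquad |z_3|\ge\omega'>\omega.
\end{equation}

\begin{lemma}[Supersonic operator]\label{lem:G}
For sources $b$ supported in $1\le i\le N$, there is a linear solution operator $\mathcal G$ with $\mathcal L\mathcal Gb=b$ and $\max_{i\le N}|\mathcal Gb|\le CN^{5/2}\max|b|$.

There is also $\eta>0$ with the following property. Let $L$ be a fixed large integer. If $\zeta_0=0$ and $|\mathcal L\zeta|\le\eta|\zeta|\loc+b_0\varpi$ for $1\le i\le n_j-L$, then
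\begin{equation}\label{eq:decay}
\|\zeta^{[k]}\|\le C_L\,\omega^k\Big(b_0+\max_{-2L\le l\le0}\|\zeta^{[l]}\|\Big),\qquad k\le0,
\end{equation}
in each of the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$.
\end{lemma}
\begin{proof}
Put $Y_i=\zeta_i-(z_1+z_2)\zeta_{i-1}+z_1z_2\zeta_{i-2}$. The equation $\mathcal L\zeta=b$ reads
\[
B_-(Y_{i+1}-z_3Y_i)=b_i\quad(i\ge2),\qquad B_-\big(Y_2-(z_3-1)Y_1\big)=b_1.
\]
Solve backward from $Y_i=0$ for $i>N$, and set
\[
(\mathcal Gb)_i=\sum_{k=0}^{i-1}\Big(\sum_{l=0}^kz_1^lz_2^{k-l}\Big)Y_{i-k}.
\]
For real $\xi$ the inner sum has modulus at most $k+1$. Parseval's identity gives a factor $CN^2$, and passing to the maximum norm costs $N^{1/2}$.

By \eqref{eq:gap} and analyticity, the kernel of $\mathcal G$ is at most $C\omega^{i-i'}e^{-c|i-i'|-c|j-j'|}$. Since $|n_j-n_{j'}|\le1+C\delta|j-j'|$, a bound of the same form holds in the variables $k=i-n_j$. Thus $\mathcal G$ is bounded in the norms $\sup_k\omega^{-k}\|\zeta^{[k]}\|$.

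Let $\hat\zeta$ equal $\zeta$ for $i\le n_j-L$ and zero otherwise. By construction, $\hat\zeta=\mathcal G\mathcal L\hat\zeta$. The source $\mathcal L\hat\zeta$ is bounded by $\eta|\hat\zeta|\loc+b_0\varpi$, plus $C|\zeta|\loc$ near the cut. For small $\eta$, the first term is absorbed, and \eqref{eq:decay} follows.
\end{proof}

\begin{lemma}[Upstream decay]\label{lem:up}
For $i\le n_j$,
\[
|W|\le C(\varpi+h^2),\qquad |v|\le C\delta(\varpi+h^2),\qquad |f|\le C\delta(\varpi+h).
\]
\end{lemma}
\begin{proof}
Write $R=-\mathcal LW+\mathcal Q(W)$. Near the uniform inflow, $F$ is smooth, and $G-\rho_-v$ is a sum of the positive and negative parts of $v$ times smooth factors that vanish at that flow. Therefore, where $DW$ and $DW'$ are small,
\begin{equation}\label{eq:Q}
|\mathcal Q(W)-\mathcal Q(W')|\le C\big(|DW|\loc+|DW'|\loc\big)|W-W'|\loc.
\end{equation}
The map $W^0\mapsto\mathcal G(\mathcal Q(W^0)-R(\varphi))$, with its source restricted to $1\le i<N$, has Lipschitz constant $O(\epsilon)$ on a ball of radius $C\epsilon h^{5/2}$ in the maximum norm. It has a fixed point $W^0$ in that ball. The difference $V=W-W^0$ satisfies $\mathcal LV=\mathcal Q(W)-\mathcal Q(W^0)$.

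Choose $L$ so large that \eqref{eq:U} and \eqref{eq:Q} make \eqref{eq:decay} applicable. Then $|V|\le C\Gamma\varpi$, where $\Gamma=\max_{-2L\le l\le0}\|V^{[l]}\|_\infty$. Since $|D_1V|\le C$, moving $k\ge2L$ cells upstream gives $\Gamma\le Ck+C\omega^{-k}\Gamma$. A fixed large $k$ yields $\Gamma\le C$, which proves the bound on $W$.

Next consider $\mathcal LD_2V=D_2\mathcal Q(W)-D_2\mathcal Q(W^0)$ for $i\le n_j-L$. Where $\varpi\le\delta$, \eqref{eq:Q} bounds the right side by $C\delta\varpi$. Where $\varpi>\delta$, apply \eqref{eq:Q} to each function and its translate in $j$. The right side is then at most
\[
C|DW|\loc\big(|D_2V|\loc+\delta\big)+C\delta^2\le\eta|D_2V|\loc+C\delta\varpi.
\]
Because $|D_2V|\le C\delta$, \eqref{eq:decay} gives $|D_2V|\le C\delta\varpi$, and hence the bound on $v$. Finally, $f_i=\sum_{k=1}^i(R-D_2^-G)_k$ and $|G|\le C|v|$.
\end{proof}

\subsection{The subsonic side}

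For $i\ge s_j$, one has $D\varphi=(q_+,0)+O(\delta)$. A few cells farther downstream the switch is off. There the fluxes are smooth, and their linearizations are $(B_+D_1\zeta,\rho_+D_2\zeta)+O(\delta)|D\zeta|\loc$.

\begin{lemma}[Local energy estimates]\label{lem:cacc}
Let $C\le r\le N$. Suppose that $D_1^-(B_+D_1\zeta+e_1)+D_2^-(\rho_+D_2\zeta+e_2)=0$ in $Q_{2r}$, with $|e_1|+|e_2|\le C\delta|D\zeta|\loc+e_0$. Then
\begin{equation}\label{eq:cacc}
\sum_{Q_r}|D\zeta|^2\le C\sum_{Q_{2r}}\big(r^{-2}\zeta^2+e_0^2\big).
\end{equation}
This also holds for squares cut by the exit, if $\zeta$ vanishes there. Moreover, let $Q_{3r}\subset\{d>0\}$, $D\varphi'=(q_+,0)+O(\delta)$, and $|D^2\varphi'|\le Ch$. Then
\begin{equation}\label{eq:cacc2}
\sum_{Q_r}|D^2(\varphi-\varphi')|^2\le C\sum_{Q_{3r}}\big(r^{-2}|D(\varphi-\varphi')|^2+|R(\varphi)-R(\varphi')|^2\big).
\end{equation}
\end{lemma}
\begin{proof}
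Multiply by $\theta^2\zeta$, where $\theta$ is a cutoff with $|D\theta|\le C/r$, and sum by parts. Shifting $\theta$ within a stencil costs $Cr^{-2}\sum\zeta^2$, and the terms with factor $\delta$ are absorbed. This proves \eqref{eq:cacc}. For \eqref{eq:cacc2}, take $\zeta=D_k(\varphi-\varphi')$. The mean value theorem gives the required equation, with $e_0=Ch|D(\varphi-\varphi')|\loc+|R(\varphi)-R(\varphi')|\loc$.
\end{proof}

\section{Error propagation for inexact states}
\label{sec:error}

\subsection{Comparison with the exact flow}

The first estimate shows that the discrete velocity approaches the exact one as the distance from the shock and the exit, measured in cells, increases.

\begin{proposition}[Large-scale error]\label{prop:macro}
At every node,
\begin{equation}\label{eq:macro1}
|hs_j-S(jh)|+|h\varphi_{ij}-\phi(ih,jh)|\le Ch^\beta.
\end{equation}
For $i\ge s_j$,
\begin{equation}\label{eq:macro2}
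|D\varphi_{ij}-\nabla\phi^+(ih,jh)|^2\le C\delta^2\,\frac{\log(2+d_{ij})}{1+d_{ij}}.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Step 1: a sharp front.} For $i<n_j$, replace $W_{ij}$ by $W_{n_j,j}+\kappa(i-n_j)$. Multiply the resulting grid function by $h$, and let $\tilde w(x,y)$ be its bilinear interpolant. Since $|n_{j+1}-n_j|\le1$, Lemma~\ref{lem:pos} gives $\nabla\tilde w=(\kappa,0)+O(\delta)$ everywhere. The exit value of $\tilde w$ is the piecewise linear interpolant $g_h$ of $g$.

Define $X$ by $\tilde w(X(t,y),y)=tg_h(y)$. Then $\nabla X=\nabla X^0+O(\delta)$. Lemma~\ref{lem:up} gives $W_{n_j,j}=O(1)$, so that
\begin{equation}\label{eq:front}
X(0,jh)=hs_j+O(h).
\end{equation}

Set $\psi_{ij}=-\sum_{k=1}^iG_{kj}$ for $i<N$, and $\psi_{Nj}=\psi_{N-1,j}$. At interior nodes, $D_1^-\psi=-G$ and $D_2^-\psi=f+O(\epsilon h^4)$. By Lemma~\ref{lem:up}, $\psi=O(\delta)$ within any bounded number of cells of the shock. Reset $\psi$ to zero for $i\le s_j+C$, and let $\tilde\psi$ be the bilinear interpolant of $h\psi$. Then $\tilde\psi=0$ on $\{\tilde w=0\}$, and in $\{\tilde w>0\}$
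\[
(\tilde\psi_y,-\tilde\psi_x)=\mathcal F(\nabla\tilde w)+E.
\]
Here $|E|\le C\delta$ in every cell, and $|E|\le C|D^2\varphi|\loc+C\delta h$ in cells with $d\ge C$.

\emph{Step 2: size of the defect.} For $\sigma\in\{2,1/\beta\}$, define the Morrey norm
\[
[E]_\sigma^\sigma=\sup_{\mathbb B_r,\ r\le1}\ r^{-1}\int_{\mathbb B_r}|E|^\sigma,
\]
where the balls $\mathbb B_r$ are intersected with the domain. Apply \eqref{eq:cacc2} with $\varphi'_{ij}=q_+i$, and then H\"older's inequality. For $Q_{3r}\subset\{d>0\}$ this gives
\[
\sum_{Q_r}|D^2\varphi|^\sigma\le C\delta^\sigma r^{2-\sigma}\le C\delta^\sigma r.
\]
The downstream part of any other square of size $r$ is covered by $O(r)$ nodes with $d\le C$ and, for each $k$ with $2^k\le Cr$, by $O(2^{-k}r)$ squares of size $2^k$ on which $d$ is comparable to $2^k$. Their contribution is at most $C\delta^\sigma r\sum_k2^{k(1-\sigma)}\le C\delta^\sigma r$. In physical units,
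\begin{equation}\label{eq:defect}
[E]_\sigma\le C\delta h^{1/\sigma}.
\end{equation}

\emph{Step 3: the fixed domain.} The pair $X$, $\Psi=\tilde\psi(X,y)$ satisfies \eqref{eq:hod}, with $g_h$ in place of $g$ and errors $O(|E|)$ in the differential equations. The change of variables is bi-Lipschitz, so \eqref{eq:defect} is preserved. Put $Z=X-X^*$ and $Y=\Psi-\Psi^*$. By \eqref{eq:CR},
\begin{equation}\label{eq:ZY}
|Y_y-a_1Z_t|+|Y_t+a_2Z_y|\le C\big(\delta|\nabla Z|+|E|+\epsilon h\big),\qquad Y(0,\cdot)=Z(1,\cdot)=0.
\end{equation}
Reflect $Z$ evenly and $Y$ oddly at $t=0$, and with the opposite parities at $t=1$. This produces Lipschitz functions on a torus. There $\nabla Z$ is obtained from the two expressions on the left of \eqref{eq:ZY} by smooth Fourier multipliers, homogeneous of degree zero.

Such multipliers are bounded in $[\,\cdot\,]_\sigma$ for $1<\sigma<\infty$ \cite{Peetre}. Indeed, on $\mathbb B_r$ one uses the $L^\sigma$ bound for the part of the source in $\mathbb B_{2r}$, and the inverse-square bound on the kernel for the rest. The term $\delta|\nabla Z|$ can therefore be absorbed. Since $\sigma>1$, Morrey's embedding also applies, and
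\begin{equation}\label{eq:Z}
\|Z\|_\infty+[\nabla Z]_\sigma\le C\delta h^{1/\sigma}.
\end{equation}

\emph{Step 4: return to the mesh.} At the nodes, $hW=\max\{\tilde w,0\}+O(h)$ by Lemma~\ref{lem:up}. For fixed $y$, the functions $\tilde w/g_h$ and $w/g$ are the inverses of $X$ and $X^*$. Thus \eqref{eq:front} and \eqref{eq:Z}, with $\sigma=1/\beta$, give \eqref{eq:macro1}.

Estimate \eqref{eq:macro2} is immediate for bounded $d$. Otherwise take a square centered at the node, with $r=cd$. Put $\varphi^+_{ij}=\phi^+(ih,jh)/h$ and $e=\varphi-\varphi^+$. At the point $(X(t,y),y)$,
\[
|\nabla\tilde w-\nabla(q_-x-\phi^+)|\le C(|\nabla Z|+|Z|+\epsilon h).
\]
Hence \eqref{eq:Z}, with $\sigma=2$, gives $\sum_{Q_{3r}}|De|^2\le C\delta^2r$. The square lies within distance $Ch^\beta$ of the region where $\phi^+$ solves the differential equation, so $|R(\varphi^+)|\le C\epsilon h^{1+\beta}$ there. Since $\beta\ge1/2$ and $r\le N$, \eqref{eq:cacc2} yields $\sum_{Q_r}|D^2e|^2\le C\delta^2/r$. Now apply the lattice Sobolev inequality
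\[
\max_{Q_r}a^2\le C\log r\sum_{Q_r}\big(|Da|^2+r^{-2}a^2\big)
\]
to the components of $De$.
\end{proof}

\subsection{Linear analysis of the shock layer}

Proposition~\ref{prop:macro} gains nothing within a few cells of the shock. That region is governed by a linear problem on $\ZZ^2$. Let $s\in(-1,0]$ and $U_i=U(i-s)$. Let $A_i,B_i$ be the values of $A,B$ at $(U_{i-1},U_i)$, and put $\rho_i=\rho((U_{i-1}+U_i)/2)$. Then
\[
A_i\ge c\ \ (i\le-1),\qquad B_i=B_+\ \ (i\ge0),\qquad A_i=0,\ \ \rho_i=\rho_+\ \ (i\ge1).
\]
The switch can be at its corner only in column $0$. To cover all its branches, $A_0$ is allowed to be \emph{any bounded nonnegative function of $j$}. The layer system is
\begin{equation}\label{eq:layer}
\Phi_i=B_i(\zeta_{i+1}-\zeta_i)-A_i(\zeta_i-\zeta_{i-1}),\qquad
\Phi_i-\Phi_{i-1}=\rho_i\mu\zeta_i.
\end{equation}
For sequences on $\ZZ$, write $\|a\|_*^2=\sum_j(1+|j|)^{-3/2}a_j^2$.

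\begin{lemma}[Rigidity of the layer]\label{lem:liou}
Let $\zeta$ solve \eqref{eq:layer}, with $\|\zeta_i\|_*=O(\omega^{i/2})$ as $i\to-\infty$ and $\|\zeta_i\|_*=O(i^{3/4})$ as $i\to\infty$. Put $P_i=\sum_{k\le i}\rho_k\zeta_k$. Then there is a number $c_0$ such that
\[
|\zeta_{ij}|\le C|c_0|\quad\text{on }\ZZ^2,\qquad
|\zeta_{ij}-c_0|+|D_2P_{ij}|\le C|c_0|/i\quad\text{for }i\ge1.
\]
The constant $C$ does not depend on $s$, $A_0$, or $\zeta$.
\end{lemma}
\begin{proof}
\emph{Step 1: the supersonic columns.} Summation gives $\Phi_i=\mu P_i$. With $\Delta_i=\zeta_i-\zeta_{i-1}$, the system for $i\le-1$ is
\begin{equation}\label{eq:rec}
\Delta_{i+1}=\frac{A_i\Delta_i+\mu P_i}{B_i},\qquad
\zeta_{i+1}=\zeta_i+\Delta_{i+1},\qquad P_{i+1}=P_i+\rho_{i+1}\zeta_{i+1}.
\end{equation}
Write it as $\bm x_{i+1}=\mathsf M_i\bm x_i$, where $\bm x=(\Delta,\zeta,P)$. As $i\to-\infty$, $\mathsf M_i$ converges to a matrix $\mathsf M$ whose eigenvalues are the roots of \eqref{eq:cubic}. The eigenvector of $z_3$ is
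\[
\bm e=\big(1-z_3^{-1},\;1,\;\rho_-/(1-z_3^{-1})\big),
\]
which is positive for real $\xi$. Let $\Pi$ be the corresponding spectral projection. By \eqref{eq:gap} and the assumed decay, for $i\le-n$,
\[
\bm x_i=z_3^{i+n}\Pi\bm x_{-n}
-\sum_{k=i}^{-n-1}z_3^{i-k-1}\Pi(\mathsf M_k-\mathsf M)\bm x_k
+\sum_{k<i}\mathsf M^{i-k-1}(I-\Pi)(\mathsf M_k-\mathsf M)\bm x_k.
\]
For a fixed large $n$, the two sums define an operator of small norm with respect to the weight $\omega^{-i/2}$. This holds for the symbols in the complex strip, and hence also in $\|\cdot\|_*$.

Write $\Pi\bm x_{-n}=\bm e\,b$, with a scalar sequence $b$. A Neumann series, followed by \eqref{eq:rec}, gives $\bm x_i=\bm e_ib$ for $i\le0$. The symbols $\bm e_i$ are analytic and uniformly bounded in the strip, and $\bm e_{-n}$ is close to $\bm e$. The recursion \eqref{eq:rec} preserves positivity, so each component of $\bm e_0$ is at least $c$ for real $\xi$. Eliminating $b$ gives
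\begin{equation}\label{eq:alpha}
\zeta_0=\alpha_1\Delta_0,\qquad P_0=\alpha_2\Delta_0,\qquad
\sup_{i\le0}\|\bm x_i\|_\infty\le C\|\Delta_0\|_\infty,
\end{equation}
with smooth symbols $\alpha_1,\alpha_2\ge c$.

\emph{Step 2: the subsonic columns.} Let $\rr(\xi)\in(0,1]$ solve $B_+(1-\rr)^2=\rho_+\mu\rr$. It is a smooth function of $|\sin(\xi/2)|$, and $\rr\le e^{-c|\xi|}$ on $[-\pi,\pi]$. The $j$th Fourier coefficient of a symbol is bounded by its $L^1$ norm, and also by $j^{-2}$ times the variation of its derivative. Thus piecewise smooth continuous symbols have kernels $O(j^{-2})$ and act boundedly in $\|\cdot\|_*$. For $i\ge1$, the kernel of $\rr^i$ is $O(i(i+|j|)^{-2})$, so its norm is $O(i^{3/4})$. The kernels of $(1-\rr)\rr^{i-1}$ and $D_2\rr^i$ are $O((i+|j|)^{-2})$.

Put $\zeta'=\zeta_0+A_0\Delta_0/B_+$, so that $\Phi_0=B_+(\zeta_1-\zeta')$. The columns $\zeta',\zeta_1,\zeta_2,\dots$ solve the constant-coefficient five-point equation for $i\ge1$, and so do the columns $\rr^i\zeta'$. The odd reflection of their difference solves it on $\ZZ^2$ with polynomial growth, and is therefore a polynomial. Finiteness of $\|\cdot\|_*$ makes this polynomial independent of $j$. It is odd and sublinear in $i$, so it vanishes. Hence $\zeta_i=\rr^i\zeta'$ for $i\ge1$.

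The identity $\mu P_0=\Phi_0=-B_+(1-\rr)\zeta'$ now reads
\[
(1-\rr)\Big[\zeta'+\frac{1-\rr}{\rho_+\rr}P_0\Big]=0.
\]
The bracket is annihilated by $\mu$, so it is affine in $j$. Its norm $\|\cdot\|_*$ is finite, so it is a constant $c_0$. It follows that
\begin{equation}\label{eq:down}
\zeta_i=c_0-\rho_+^{-1}(1-\rr)\rr^{i-1}P_0,\qquad P_i=i\rho_+c_0+\rr^iP_0,\qquad i\ge1.
\end{equation}

\emph{Step 3: the switching column.} By \eqref{eq:alpha} and the definition of $c_0$,
\[
\frac{A_0}{B_+}\Delta_0+\Lambda\Delta_0=c_0,\qquad
\Lambda=\alpha_1+\frac{1-\rr}{\rho_+\rr}\alpha_2\ge c.
\]
Let $\theta_j=(1+|j-j_0|/l)^{-3/4}$. Since $|\theta_j/\theta_{j'}-1|\le(|j-j'|/l)^{3/4}$, the operator $\theta\Lambda\theta^{-1}-\Lambda$ has norm $O(l^{-3/4})$ in $\ell^2(\ZZ)$. Fix $l$ large, multiply the equation by $\theta^2\Delta_0$, and sum over $j$. The term containing $A_0$ is nonnegative, so $\|\theta\Delta_0\|_{\ell^2}\le C|c_0|$. As $j_0$ is arbitrary, $\|\Delta_0\|_\infty\le C|c_0|$. The lemma follows from \eqref{eq:alpha}, \eqref{eq:down}, and the kernel bounds.
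\end{proof}

\subsection{Uniform estimate and state tolerance}

\begin{theorem}[Convergence across a curved shock]\label{thm:conv}
Let $q_-\in(1,\sqrt3)$ and $K$ satisfy Assumption~\ref{ass:K}, and let $\beta\in[1/2,1)$. There are $\delta_0,h_0,C>0$ such that the following holds for $h\le h_0$. Every state satisfying Assumption~\ref{ass:state} obeys
\begin{gather*}
|f_{ij}|+|v_{ij}|+|u_{ij}-U(i-s_j)|\le C\epsilon,\\
|hs_j-S(jh)|+|h\varphi_{ij}-\phi(ih,jh)|\le Ch^\beta.
\end{gather*}
Its velocity satisfies $|D\varphi-(q_-,0)|\le C(\omega^{i-s_j}+h^2)$ for $i<s_j$, and \eqref{eq:macro2} with $\epsilon$ in place of $\delta$ for $i\ge s_j$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:pos} and~\ref{lem:up} and Proposition~\ref{prop:macro}, it suffices to prove $\delta\le C\epsilon$. If no constants work, there is a sequence of states with $\delta\to0$, $h\to0$, and $\epsilon/\delta\to0$. For each state, choose a node at which $|f|$ or $|v|$ equals $\delta$. A few cells behind the shock and beyond, \eqref{eq:macro2} gives
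\begin{equation}\label{eq:far}
|f|+|v|\le C\epsilon+C\delta(1+d)^{-1/3}.
\end{equation}
By this bound and Lemma~\ref{lem:up}, the chosen nodes stay within a bounded number of cells of the shock or of the exit. Translate the lattice so that they stay in a bounded set. Along a subsequence, $(f,v)/\delta$ converges pointwise to a bounded pair $(\hat f,\hat v)\ne0$.

Suppose first that the nodes stay near the shock. By Lemma~\ref{lem:pos}, the origin can be chosen so that $u_{ij}\to U(i-s)$ for all $i,j$, with $s\in(-1,0]$. Dividing the residual by $\delta$ gives
\begin{equation}\label{eq:cons}
D_1^-\hat f+\rho_iD_2^-\hat v=0.
\end{equation}
Since $F=H+O(\delta^2)$ and $D_2u=D_1v$,
\[
D_2f=\bar B\,D_1v-\bar A\,D_1^-v+O(\delta^2),
\]
where $\bar A,\bar B$ are divided differences of $-H$ and $H$. They converge to $A_i,B_i$, except possibly for $\bar A$ in column $0$, which has a bounded nonnegative subsequential limit. Thus $\zeta=\hat v$ and $\Phi=D_2\hat f$ solve \eqref{eq:layer}. Lemma~\ref{lem:up} provides the upstream decay needed in Lemma~\ref{lem:liou}, and \eqref{eq:far} forces $c_0=0$. Hence $\hat v=0$.

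Suppose next that the nodes stay near the exit. Then \eqref{eq:cons} holds with $\rho_+$, and $D_2\hat f=B_+D_1\hat v$. So $\hat v$ is a bounded solution of the five-point equation on a half-lattice. It vanishes on the boundary, because $|v_{Nj}|\le\epsilon$. Odd reflection and the discrete Liouville theorem give $\hat v=0$.

In both cases, \eqref{eq:cons} shows that $\hat f$ is independent of $i$, and \eqref{eq:far} then gives $\hat f=0$. This is a contradiction.
\end{proof}

\section{Linearized stability and adjoint tolerances}
\label{sec:adj}

The number $\delta_0$ is now fixed as in Theorem~\ref{thm:conv}. The coefficients of the linearized scheme vary rapidly along the shock, since the shock passes through every position within a cell. The sensitivities are therefore estimated in $L^2$ along curves that follow the shock. The next lemma, which uses an identity of Rellich type, supplies this estimate. In it, $\|\cdot\|$ is the norm of $L^2(\TT)$.

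\begin{lemma}[Estimate on cross sections]\label{lem:rellich}
Let $a^*(t,y)$ be a real matrix within $C\epsilon$, in $C^2$, of $\operatorname{diag}(a_1,a_2)/\kappa$. Let $\zeta,\chi$ be Lipschitz, with $(\chi_y,-\chi_t)=a^*\nabla\zeta+E$ on $[t_0,1]\times\TT$, where $0\le t_0<1$. If $\epsilon$ is small, then
\[
\sup_t\|\zeta(t)\|\le C\Big(\|\chi(t_0)\|+\|\zeta(1)\|+\int_{t_0}^1\|E(t)\|\,dt\Big).
\]
\end{lemma}
\begin{proof}
Solve the system for the $t$-derivatives and diagonalize it. With $c_1=\kappa(a_1a_2)^{-1/2}$, this gives a complex linear combination $\vartheta=\zeta+\mathrm ic_1\chi+O(\epsilon)(|\zeta|+|\chi|)$ such that
\[
\vartheta_t=\varkappa\,\mathsf D\vartheta+e,\qquad \mathsf D=-\mathrm i\partial_y,\qquad |e|\le C|E|+C\epsilon|\vartheta|.
\]
Here $\varkappa$ is within $C\epsilon$, in $C^2$, of a positive constant. Put $\mathcal M=\sup_t\|\vartheta\|$ and $\mathcal E=\int\|E\|\,dt$.

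Let $\vartheta_\pm$ be the parts of $\vartheta$ with positive and negative frequencies in $y$. For $\xi>0$, one has $|\xi'-(\xi\max\{\xi',0\})^{1/2}|\le|\xi-\xi'|$. Moreover, $\sum_\xi|\xi\hat\varkappa(\xi)|\le C\epsilon$. Therefore
\[
\langle\varkappa\mathsf D\vartheta,\vartheta_+\rangle
=\langle\varkappa\mathsf D^{1/2}\vartheta_+,\mathsf D^{1/2}\vartheta_+\rangle+O(\epsilon)\|\vartheta\|\,\|\vartheta_+\|,
\]
and the first term has nonnegative real part. Integration from $t$ to $1$ gives $\|\vartheta_+(t)\|\le\|\vartheta(1)\|+C(\mathcal E+\epsilon\mathcal M)$. The part $\vartheta_-$ and the mean value are estimated from $t_0$ in the same way. Hence
\[
\mathcal M\le C\big(\|\vartheta(t_0)\|+\|\vartheta(1)\|+\mathcal E\big).
\]
Next integrate $(\vartheta^2)_t=\varkappa\mathsf D(\vartheta^2)+2e\vartheta$ over the domain and take real parts. This gives
\[
\|\zeta(t_0)\|^2+c_1^2\|\chi(1)\|^2\le c_1^2\|\chi(t_0)\|^2+\|\zeta(1)\|^2+C(\epsilon\mathcal M^2+\mathcal E\mathcal M).
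\]
Combining the last two inequalities proves the claim.
\end{proof}

\begin{theorem}[Mesh-independent linearized stability]\label{thm:stab}
There are $\epsilon_0,h_0,C>0$ with the following property. Let Assumption~\ref{ass:state} hold with $\epsilon\le\epsilon_0$ and $h\le h_0$. For any linearization at $\varphi$, every solution $\zeta$ of
\[
D_1^-\dot F+D_2^-\dot G=0,\qquad \zeta_{0j}=0,\qquad \zeta_{Nj}=\dot g(jh),
\]
satisfies $h^2\sum_{i,j}\zeta_{ij}^2\le C\|\dot g\|_{C^1}^2$. In particular, every linearization with respect to the interior unknowns is nonsingular.
\end{theorem}
\begin{proof}
It suffices to bound the stronger norm
\[
\mathcal N^2=\max_{l\ge1}\ l^{-1}\sum_{|k|\le l}\|\zeta^{[k]}\|_2^2.
\]
If this is impossible, there is a sequence with $\epsilon\to0$, $h\to0$, $\mathcal N=1$, and $\|\dot g\|_{C^1}\to0$. By Theorem~\ref{thm:conv}, also $\delta\to0$. Below, $o(1)$ refers to this sequence, with the offsets $k$ and $k'$ held fixed.

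\emph{Step 1: the supersonic side.} For $i\le n_j-L$, the coefficients of the linearization differ from those of $\mathcal L$ by $O(|DW|\loc)$. Thus \eqref{eq:decay} gives
\begin{equation}\label{eq:st1}
\|\zeta^{[k]}\|_2\le C\omega^k,\qquad k\le0.
\end{equation}

\emph{Step 2: the layer.} Put $\chi_{ij}=-\sum_{l=1}^i\dot G_{lj}$ for $i<N$, and $\chi_{Nj}=\chi_{N-1,j}$. Then $D_2^-\chi=\dot F$ and $D_1^-\chi=-\dot G$ at interior nodes. Define
\[
\mathcal N_j^2=\sum_{k,l\in\ZZ}\theta_k(1+|l|)^{-3/2}\big(\zeta^{[k]}_{j+l}\big)^2,\qquad
\theta_k=\begin{cases}\omega^{-k},&k\le0,\\(1+k)^{-3/2},&k>0.\end{cases}
\]
By \eqref{eq:st1} and $\mathcal N=1$, one has $h\sum_j\mathcal N_j^2\le C$.

Choose any row $j$ in each member of the sequence, translate $(n_j,j)$ to the origin, and divide $\zeta$ by $\mathcal N_j$. A subsequence converges pointwise. After a shift by at most one column, the limit satisfies all hypotheses of Lemma~\ref{lem:liou}. By dominated convergence in the upstream sum, $\chi/\mathcal N_j$ tends to $-D_2P$. For a fixed large $k_0$ and all $k\ge k_0$, that lemma bounds $|c_0|$ by twice the modulus of the limit at $(k,0)$. Taking $k=k_0$ shows that $|c_0|\le C$.

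The rows were arbitrary. Consequently, for fixed $k\ge k_0$ and $k'$, uniformly in $j$,
\[
|\chi^{[k]}_j|\le\big(C/k+o(1)\big)\mathcal N_j,\qquad
|\zeta^{[k']}_j|\le C|\zeta^{[k]}_j|+o(1)\mathcal N_j.
\]
Squaring and summing gives
\begin{equation}\label{eq:st2}
\|\chi^{[k]}\|_2\le C/k+o(1),\qquad \|\zeta^{[k']}\|_2\le C\|\zeta^{[k]}\|_2+o(1),
\end{equation}
with $C$ independent of $k$ and $k'$.

\emph{Step 3: the subsonic side.} Interpolate $\zeta$ and $\chi$ bilinearly. Where the switch is off,
\[
(\chi_y,-\chi_x)=-\mathcal F'(\nabla\tilde w)\nabla\zeta+E_0.
\]
Here $h|E_0|\le C|D\zeta|\loc$ in every cell, and $h|E_0|\le C|D^2\zeta|\loc+C|D^2\varphi|\loc|D\zeta|\loc$ where $d\ge C$. Pass to the variables $(t,y)$ of Proposition~\ref{prop:macro}. The coefficient matrix becomes a smooth function of $(\nabla X,g_h,tg_h')$. Let $a^*$ be the same function of $(\nabla X^*,g,tg')$. It satisfies the hypothesis of Lemma~\ref{lem:rellich}, and
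\[
(\chi_y,-\chi_t)=a^*\nabla\zeta+E,\qquad |E|\le C|E_0|+C(1+d)^{-1/3}|\nabla\zeta|,
\]
by \eqref{eq:macro2} and \eqref{eq:Z}.

Estimate \eqref{eq:macro2} also gives $|D^2\varphi|\le C(1+d)^{-1/3}$. On a square of size $r=cd$, apply \eqref{eq:cacc} to the first differences of $\zeta$, with $e_0=Cr^{-1/3}|D\zeta|\loc$. The result is
\[
\sum_{Q_r}|D^2\zeta|^2\le Cr^{-2/3}\sum_{Q_{3r}}|D\zeta|^2.
\]
Next cover the strip $l\le i-s_j\le2l$ by squares of size $cl$, and apply \eqref{eq:cacc} to $\zeta_{ij}-\dot g(jh)$. Since $\mathcal N=1$, the sum of $|D\zeta|^2$ over this strip is at most $C/(lh)$. Together, these bounds give, for large $l$,
\[
\iint_{lh\le t\le2lh}(1+d)^{2/3}|E|^2\,dy\,dt\le\frac C{lh}.
\]
Fix a large $k$ and put $t_0=kh/(1-S_0)$. The quantity $1+d$ is comparable to $1+\min\{t,1-t\}/h$. The Cauchy--Schwarz inequality on dyadic intervals therefore yields
\[
\int_{t_0}^1\|E(t)\|\,dt\le Ck^{-1/3}+Ch^{1/3}.
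\]
Once $\epsilon k\le1$, the curve $t=t_0$ lies within a bounded number of cells of $i=n_j+k$. Thus $\|\chi(t_0)\|\le C/k+o(1)$ by \eqref{eq:st2}, and Lemma~\ref{lem:rellich} gives
\begin{equation}\label{eq:st3}
\sup_{t\ge t_0}\|\zeta(t)\|\le C\eta_k,\qquad \eta_k=k^{-1/3}+o(1).
\end{equation}

\emph{Step 4: conclusion.} Integrating the square of \eqref{eq:st3} gives $\sum_{k'=2k}^l\|\zeta^{[k']}\|_2^2\le Cl\eta_k^2$ for all $l\ge2k$. In particular, $\|\zeta^{[k_1]}\|_2\le C\eta_k$ for some $k_1\in[2k,3k]$. By \eqref{eq:st2}, the same bound holds for every $|k'|\le2k$, and by \eqref{eq:st1} it holds for $k'<-2k$. Hence $1=\mathcal N\le Ck^{-1/3}+o(1)$, which is false for large $k$.
\end{proof}

\begin{theorem}[Existence and uniqueness of the discrete flow]\label{thm:exist}
After decreasing $\epsilon_0$ and $h_0$, the scheme \eqref{eq:bc}--\eqref{eq:scheme} has exactly one admissible solution whenever $\|g-g_0\|_{C^4}\le\epsilon_0$ and $h\le h_0$. This solution is locally Lipschitz in $g$, and it is even in $j$ if $g$ is even.
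\end{theorem}
\begin{proof}
First let $g=g_0$. Theorem~\ref{thm:conv} applies to an admissible solution with every small $\epsilon>0$, so $v=0$ and $u_{ij}=U(i-s)$ for some $s$. Conversely, such a state has zero residual. The exit condition is
\begin{equation}\label{eq:flat}
h\sum_{i=0}^{N-1}U(i-s)=q_++\kappa S_0.
\end{equation}
For $0<s<N$, the left side is continuous, strictly increasing, and equal to $q_++\kappa hs+O(h)$. There is therefore exactly one solution, and it is admissible.

Now consider the data $g_0+\theta(g-g_0)$ for $\theta\in[0,1]$. The pairs $(\theta,\varphi)$ in which $\varphi$ is an admissible solution form a compact set. By Theorem~\ref{thm:conv}, all admissibility inequalities are strict on this set if $\epsilon_0$ and $h_0$ are small. Clarke's implicit function theorem \cite[Section~7.1]{Clarke} states that the zero set of a Lipschitz map is locally a Lipschitz graph over the parameters if the state block of every generalized Jacobian is nonsingular. Theorem~\ref{thm:stab} verifies this hypothesis. The number of admissible solutions is thus independent of $\theta$ and equals one. The same implicit function theorem gives Lipschitz dependence. Evenness follows from uniqueness and the reflection symmetry of the scheme.
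\end{proof}

For a design vector $\bm z$, let $g=g_0+\sum_{k\ge1}z_kg_k$, with finitely many fixed smooth functions $g_k$. Use the inner product $\langle a,b\rangle_h=h^2\sum a_{ij}b_{ij}$ and its norm $\|\cdot\|_h$. Fix a linearization of $R/h$. Let $\bm A$ be its block with respect to the interior values of $h\varphi$, and let $\bm R_k$ be its derivative with respect to $z_k$. If $\bm b$ is the state gradient of an objective, an adjoint vector $\bm\lambda$ contributes $-\langle\bm R_k,\bm\lambda\rangle_h$ to the $k$th component of the reduced gradient. The exact adjoint solves $\bm A^{\mathsf T}\bm\lambda^*=\bm b$.

\begin{corollary}[Adjoint tolerance]\label{cor:adj}
At every state covered by Theorem~\ref{thm:stab}, and for every linearization, $\bm\lambda^*$ exists and is unique. If $\|\bm A^{\mathsf T}\bm\lambda-\bm b\|_h\le\tau$, then
\[
|\langle\bm R_k,\bm\lambda-\bm\lambda^*\rangle_h|\le C\|g_k\|_{C^1}\,\tau,
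\]
with $C$ independent of $h$ and of the objective.
\end{corollary}
\begin{proof}
The left side equals $|\langle\bm A^{-1}\bm R_k,\bm A^{\mathsf T}\bm\lambda-\bm b\rangle_h|$. The vector $\bm A^{-1}\bm R_k$ consists of the interior values of the solution in Theorem~\ref{thm:stab} with $\dot g=g_k$.
\end{proof}

\section{Pressure matching and directional tolerances}
\label{sec:pm}

Let the functions $g_k$ be even, so that $y=0$ is a wall. The pressure is $p(q)=\frac{\gamma+1}{2\gamma}\rho(q)^\gamma$, and it satisfies $p'=-m$. Put $p_\pm=p(q_\pm)$. For a smooth reference pressure, the exact and discrete objectives are
\[
J(\bm z)=\frac12\int_0^1\big(p(\phi_x(x,0))-\pref(x)\big)^2dx,\qquad
J_h(\bm z)=\frac h2\sum_{i=0}^{N-1}\big(p(u_{i0})-\pref(ih)\big)^2.
\]
The designs are restricted by $\|g-g_0\|_{C^4}\le\epsilon_0$. Constants may now depend on $\pref$ and on the functions $g_k$.

\begin{theorem}[Objective error and a convergent gradient]\label{thm:obj}
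Let $h\le h_0$, and evaluate $J_h$ at any states satisfying Assumption~\ref{ass:state} with $\epsilon=\epsilon_0$. Then $|J_h-J|\le Ch^\beta$. Let $\overline\nabla J$ be the vector of central difference quotients of $J_h$ with step $h^{\beta/3}$. Wherever their stencils lie in the design set,
\[
|\overline\nabla J-\nabla J|\le Ch^{2\beta/3}.
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:conv}, the nodes of row $0$ with $i<s_0$ contribute $\frac12\int_0^{S(0)}(p_--\pref)^2dx+O(h^\beta)$. For the other nodes, put $e=\varphi-\varphi^+$ as in Proposition~\ref{prop:macro}. Replacing $\varphi$ by $\varphi^+$ gives the rest of $J$, up to $O(h^\beta)$. By Taylor's formula, this replacement changes the sum by
\[
h\sum_ic_i\,D_1e_{i0}+O\Big(h\sum_i|D_1e_{i0}|^2\Big),\qquad |c_i|\le C,\quad|c_{i+1}-c_i|\le Ch.
\]
Since $|he|\le Ch^\beta$ at these nodes, summation by parts bounds the first term by $Ch^\beta$. The second is $O(h\log^2h)$ by \eqref{eq:macro2}.

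After the substitution $x=X^*(t,0)$, Lemma~\ref{lem:exact} shows that $J$ is smooth. A central quotient with step $\eta$ therefore has error $O(\eta^2+h^\beta/\eta)$. Take $\eta=h^{\beta/3}$.
\end{proof}

The directional condition of \cite{MB} requires a gradient error of at most $\theta|\overline\nabla J|$, with $\theta<1$. By Theorem~\ref{thm:obj}, this condition holds for the physical objective $J$ as long as $|\overline\nabla J|\ge Ch^{2\beta/3}/\theta$.

The difference quotient cannot in general be replaced by the derivative of $J_h$. Irregular objectives and incorrect sensitivities caused by captured shocks are known from one-dimensional studies \cite{FS,NGH,Giles}. The following calculation confirms the effect for the present scheme. Take $g=\kappa(1-z)$, so that the exact shock is $x=z$. With $\bar p=(p_++p_-)/2$,
\[
J'(z)=(p_+-p_-)\big(\pref(z)-\bar p\big).
\]

\begin{proposition}[Exact solves do not guarantee descent]\label{prop:osc}
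There are $p_a<\bar p<p_b$, depending only on $\gamma,q_-,K$, with the following property. Suppose that $p_a<\pref<p_b$ on a compact interval $I\subset(1/3,2/3)$, and evaluate $J_h$ at the exact discrete solutions. For small $h$, every subinterval of $I$ of length $4h$ contains a local minimizer of $J_h$, an interval of length $ch$ on which $J_h'\ge c$, and one on which $J_h'\le-c$.
\end{proposition}
\begin{proof}
The solution is $U(i-s)$, where $s$ is given by \eqref{eq:flat} with $S_0=z$. Thus $dz/ds$ is comparable to $h$, and a unit change of $s$ changes $z$ by $h(1+o(1))$. For $s\notin\ZZ$, differentiation and \eqref{eq:U} give
\[
J_h'(z)=\alpha(s)\big(\pref(z)-\hat p(s)\big)+O(h),\qquad
\alpha=\kappa\frac{\sum m(U)|U'|}{\sum|U'|},\quad
\hat p=\frac{\sum p(U)m(U)|U'|}{\sum m(U)|U'|},
\]
where the sums run over the arguments $i-s$, $i\in\ZZ$. Both $\alpha$ and $\hat p$ have period one and are continuous between integers, and $\alpha\ge\kappa m_0$.

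The function $\hat p$ jumps at $s=0$. Indeed, $U(t+1)=T(U(t))$ shows that the left and right derivatives of $U$ have the same ratio at all integers $i\le-1$. The limit $s\downarrow0$ carries one more positive weight than the limit $s\uparrow0$, at $i=0$, and this weight belongs to the largest pressure $p_+$. So $\hat p$ is not constant on $(0,1)$. On the other hand,
\[
\int_0^1(\hat p-\bar p)\sum m(U)|U'|\,ds=\int_{q_+}^{q_-}(p-\bar p)m\,dq=\int_{p_-}^{p_+}(p-\bar p)\,dp=0.
\]
Hence the infimum $p_a$ and the supremum $p_b$ of $\hat p$ on $(0,1)$ satisfy $p_a<\bar p<p_b$. The formula for $J_h'$ gives both signs in each period, on intervals of the stated size. An interval of length $4h$ contains two complete periods, and therefore a local minimizer.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For uniform inflow into a straight channel and exit data near those of a normal shock, the artificial-density scheme has a unique admissible solution on every fine Cartesian mesh, provided that the inflow speed and the switching constant lie in the stated ranges. The potential and the curved shock converge at the rate $h^\beta$, also under a state tolerance of order $h^4$. The adjoint system is solvable for every branch of the switch, and its residual enters the gradient with a mesh-independent constant. For pressure matching across the shock, however, tighter solves alone do not guarantee descent of the physical objective. Difference quotients over many cells do guarantee it, down to an explicit gradient level.

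The exponent in the state tolerance is not claimed to be optimal, and uniqueness is asserted only among admissible states. The analysis does not cover nonuniform inflow, curvilinear meshes, convergence of the approximate-factorization iteration, or shocks that end inside the flow, as they do on an airfoil. It also leaves open whether discrete gradients converge for objectives whose stations avoid the shock.

\end{document}
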